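\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\Kk}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dom}{dom}

\title{Sample complexity of unbalanced entropic OT by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced entropic optimal transport (OT) matches two measures while penalizing, rather than forbidding, changes of mass. Andrade, Peyr\'e and Poon proved that its optimal plan, tested against a continuous function, is estimated from $n$ samples at rate $\sqrt{\log n/n}$. We give a short, self-contained proof of their theorem. The two plans are compared by testing the optimality conditions against a sign function placed at a median. This uses only the monotonicity of subgradients, and needs neither strong convexity nor an estimate of the additive constant in the dual potentials. The conclusion is also stronger: the curvature and smoothness assumptions on the marginal divergences are dropped, the constants do not depend on these divergences, and the logarithm disappears even when the two samples are dependent.
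\end{abstract}

\section{Introduction}

An entropic transport plan has density $\exp((f\oplus g-c)/\eta)$, where $f$ and $g$ are dual potentials. The usual way to compare an empirical plan with its population counterpart is to compare the potentials, using strong convexity of the dual objective. In unbalanced OT this meets an obstacle. The translation $(f+\lambda,g-\lambda)$ leaves the plan unchanged but affects the marginal penalties, so one is led to estimate a scalar that plays no role in the conclusion. This paper shows that the scalar can be ignored. Testing the optimality conditions against a \emph{bounded} monotone function of the error in the potentials gives an inequality whose right-hand side does not involve that error at all. Two such tests control the plan.

\subsection{Previous works}

\paragraph{Entropic optimal transport.}
Parametric rates for the balanced entropic cost were obtained in \cite{genevay,mena}. Rigollet and Stromme \cite[Theorem~6]{RS} proved such a rate for the plan, from independent samples, by strong concavity of the empirical dual. We keep their general scheme: bound the densities, insert the population potentials into the empirical optimality conditions, and show that the resulting residuals are small.

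\paragraph{Unbalanced optimal transport.}
Marginal penalties given by $\varphi$-divergences are studied in \cite{LMS}, and the duality theory of the entropic version is developed in \cite{chizat,sejourne}. The Lipschitz regularity of the potentials is known from \cite{sejourne}, which also bounds the sample complexity of the optimal value for smooth costs and divergences.

The result reproved here is Theorem~3 of Andrade, Peyr\'e and Poon \cite{APP}, and theirs is the only proof we know. They minimize the dual over translations, prove that the resulting envelope is strongly convex on an anchored compact set, and confine the translation to an explicit interval. They then estimate the empirical fluctuation of the translation and transfer subgradients from one translation to another. These last steps rely on curvature and regularity of the conjugates of the entropy functions \cite[Assumption~A3]{APP}.

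\paragraph{Monotonicity and $L^1$ estimates.}
Our two devices are classical in other settings. Multiplying an equation by a bounded nondecreasing function that vanishes at zero, so as to discard a monotone nonlinearity, belongs to the $L^1$ theory of semilinear elliptic equations; see Brezis and Strauss \cite{BS}. Cutting a function at its median is familiar from Cheeger-type inequalities \cite[Chapter~2]{chung}. We are not aware of an earlier use of this combination for the sample complexity of transport plans.

\subsection{Contribution}

Section~\ref{sec:stability} contains the deterministic argument. Lemma~\ref{lem:density} bounds the optimal density from above and below. Proposition~\ref{prop:stability}, which is the new step, bounds the $L^1$ distance between two optimal densities by the marginal residuals. These two statements replace the envelope, its strong convexity, and all the quantitative estimates on the translation.

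Section~\ref{sec:sample} deduces the sample complexity bound, Theorem~\ref{thm:main}, from one application of McDiarmid's inequality. The elementary estimates needed to apply it are in Appendix~\ref{app:conc}. The optimality conditions recalled in Section~\ref{sec:uot} are standard, and are also the starting point of \cite{APP}. We prove them in Appendix~\ref{app:dual}, so that no result on optimal transport is assumed.

\section{Unbalanced entropic OT}\label{sec:uot}

This section fixes the notation and states the optimality conditions.

\begin{assumption}\label{ass:compact}
The cost $c$ is $L$-Lipschitz on the product $\Xx\times\Yy$ of two compact metric spaces.
\end{assumption}

Let $\alpha,\beta$ be positive measures on $\Xx,\Yy$ with masses $m_\alpha,m_\beta\in(0,\infty)$, and let $\eta>0$. After shrinking the spaces, we may suppose that $\Xx$ and $\Yy$ are the supports of $\alpha$ and $\beta$. Throughout,
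\[
m:=m_\alpha m_\beta,\qquad
\kappa:=\max\{m_\alpha,\,m_\beta,\,1/m_\alpha,\,1/m_\beta\},\qquad
B:=\kappa\,e^{4\|c\|_\infty/\eta}\ge1 .
\]

\paragraph{Divergences.}
An entropy function is a convex lower semicontinuous $\varphi:\RR\to[0,\infty]$ with $\varphi(1)=0$ and $\varphi=\infty$ on $(-\infty,0)$. For $\mu\ll\alpha$, put $D_\varphi(\mu\mid\alpha)=\int\varphi(d\mu/d\alpha)\,d\alpha$. The entropy function $H(r)=r\log r-r+1$ gives $\KL$, which is infinite when absolute continuity fails.

\paragraph{Primal problem.}
For two entropy functions $\varphi_1,\varphi_2$, the plan $\pi^\star$ solves
\begin{equation}\label{eq:primal}
\min_{\pi\in\mathcal M_+(\Xx\times\Yy)}\ \langle c,\pi\rangle+\eta\,\KL(\pi\mid\alpha\otimes\beta)
+D_{\varphi_1}(\pi_1\mid\alpha)+D_{\varphi_2}(\pi_2\mid\beta),
\tag{UOT}
\end{equation}
where $\pi_1,\pi_2$ are the marginals of $\pi$. The $\KL$ term forces $\pi\ll\alpha\otimes\beta$, so singular parts never arise. The total masses allowed by the two penalties form the intervals $I_1:=m_\alpha\dom\varphi_1$ and $I_2:=m_\beta\dom\varphi_2$.

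\begin{assumption}\label{ass:domain}
Either $I_2-I_1$ contains both a positive and a negative number, or the problem is balanced, meaning that $\dom\varphi_1=\dom\varphi_2=\{1\}$ and $m_\alpha=m_\beta$.
\end{assumption}

The first alternative is Assumption~A2 of \cite{APP}. Both assumptions are in force from now on. Assumption~\ref{ass:domain} serves only to ensure that potentials exist, and enters no estimate.

\paragraph{Dual potentials.}
Given functions $f$ on $\Xx$ and $g$ on $\Yy$, define a density and its marginal densities by
\begin{equation}\label{eq:pab}
p(x,y):=e^{(f(x)+g(y)-c(x,y))/\eta},\qquad
a(x):=\int p(x,\cdot)\,d\beta,\qquad
b(y):=\int p(\cdot,y)\,d\alpha .
\end{equation}

\begin{prop}[Optimality conditions]\label{prop:kkt}
There are continuous $f,g$ such that $\pi^\star=p\,(\alpha\otimes\beta)$ is the unique solution of \eqref{eq:primal} and, at every point of the supports of $\alpha$ and $\beta$,
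\begin{equation}\label{eq:kkt}
-f(x)\in\partial\varphi_1(a(x)),\qquad -g(y)\in\partial\varphi_2(b(y)).
\end{equation}
\end{prop}

\section{Stability by monotonicity}\label{sec:stability}

We use two facts about an entropy function $\varphi$. First, $0\in\partial\varphi(1)$, because $1$ is a minimizer. Second, its subdifferential is monotone:
\begin{equation}\label{eq:mono}
-s\in\partial\varphi(r),\quad -s'\in\partial\varphi(r')
\qquad\Longrightarrow\qquad (s-s')(r-r')\le0 .
\end{equation}

\subsection{Bounds on the density}

\begin{lemma}[Two-sided density bound]\label{lem:density}
The optimal density satisfies $1/B\le p\le B$.
\end{lemma}

\begin{proof}
If $f(x)>f(x')$, then $a(x)\le a(x')$ by \eqref{eq:kkt} and \eqref{eq:mono}. Hence $p(x,y)\le p(x',y)$ for some $y$, that is, $f(x)-f(x')\le c(x,y)-c(x',y)$. Therefore
\begin{equation}\label{eq:osc}
|f(x)-f(x')|\le\sup_y|c(x,y)-c(x',y)|\qquad\text{for all }x,x',
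\end{equation}
and similarly for $g$. So changing one argument of $p$ changes its value by a factor of at most $e^{4\|c\|_\infty/\eta}$.

Now fix $(x,y)$. If $f(x)>0$, then $a(x)\le1$, by \eqref{eq:mono} and $0\in\partial\varphi_1(1)$. Thus $p(x,y')\le1/m_\beta$ for some $y'$, which gives $p(x,y)\le B$. The same holds if $g(y)>0$. In the remaining case $f(x),g(y)\le0$, and $p(x,y)\le e^{\|c\|_\infty/\eta}\le B$. The lower bound follows by the same three cases with the inequalities reversed.
\end{proof}

\subsection{Comparison of two plans}

Let $\alpha^n,\beta^n$ be any positive measures on $\Xx,\Yy$ with masses $m_\alpha,m_\beta$. Proposition~\ref{prop:kkt} and Lemma~\ref{lem:density} apply to them, on their own supports and with the same $B$. We write $f_n,g_n,p_n,a_n,b_n$ for the resulting functions, and $\pi^n=p_n\,(\alpha^n\otimes\beta^n)$ for the plan. For a continuous kernel $k$ on $\Xx\times\Yy$, define the residuals
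\begin{align*}
\Delta_1(k)&:=\int\Big|\int k(x,\cdot)\,d(\beta^n-\beta)\Big|\,d\alpha^n(x),\\
\Delta_2(k)&:=\int\Big|\int k(\cdot,y)\,d(\alpha^n-\alpha)\Big|\,d\beta^n(y).
\end{align*}
Below, $\|\cdot\|_1$ is always the norm of $L^1(\alpha^n\otimes\beta^n)$, also for functions of one variable.

\begin{prop}[$L^1$ stability of the density]\label{prop:stability}
With $\Delta:=\Delta_1(p)+\Delta_2(p)$, we have
\[
\|p_n-p\|_1\le8B^2\Delta .
\]
\end{prop}

\begin{proof}
Put $u(x):=(f_n(x)-f(x))/\eta$ and $v(y):=(g(y)-g_n(y))/\eta$, so that $\log p_n-\log p=u-v$. By Lemma~\ref{lem:density} and the mean value theorem,
\begin{equation}\label{eq:mvt}
p_n-p=\theta\,(u-v)\qquad\text{with}\quad 1/B\le\theta(x,y)\le B .
\end{equation}
By \eqref{eq:kkt} and \eqref{eq:mono}, we have $u\,(a_n-a)\le0$ and $v\,(b_n-b)\ge0$.

\medskip
\noindent\textbf{Step 1: Testing against a sign function.}
Fix $s\in\RR$ and let $\sigma(r):=\sgn(r-s)+\sgn(s)$, with $\sgn(0)=0$. This function is nondecreasing, $\sigma(0)=0$ and $|\sigma|\le2$. In particular $\sigma(u)(a_n-a)\le0$. Multiplying the identity
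\[
\int(p_n-p)\,d\beta^n=(a_n-a)-\int p\,d(\beta^n-\beta)
\]
by $\sigma(u)$ and integrating against $\alpha^n$ gives
\[
\big\langle\sigma(u)(p_n-p),\,\alpha^n\otimes\beta^n\big\rangle\le2\Delta_1(p).
\]
In the same way, $\sigma(v)(b_n-b)\ge0$ gives $-\langle\sigma(v)(p_n-p),\alpha^n\otimes\beta^n\rangle\le2\Delta_2(p)$. We add the two bounds. Since $(\sigma(u)-\sigma(v))(u-v)\ge0$ everywhere, \eqref{eq:mvt} yields
\begin{equation}\label{eq:cut}
\big\langle\big(\sgn(u-s)-\sgn(v-s)\big)(u-v),\,\alpha^n\otimes\beta^n\big\rangle\le2B\Delta
\qquad\text{for every }s\in\RR .
\end{equation}

\medskip
\noindent\textbf{Step 2: Choosing the level.}
Let $s$ be a median of $u$ under $\alpha^n$. For each $y$, the points $x$ such that $s$ lies between $u(x)$ and $v(y)$, endpoints included, carry at least half the mass of $\alpha^n$. The integrand in \eqref{eq:cut} is at least $|v(y)-s|$ at these points, and is nonnegative elsewhere. Hence $\|v-s\|_1\le4B\Delta$.

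Symmetrically, $\|u-s'\|_1\le4B\Delta$ for a median $s'$ of $v$ under $\beta^n$. A median minimizes the mean absolute deviation, so $\|u-s\|_1\le\|u-s'\|_1$. By \eqref{eq:mvt},
\[
\|p_n-p\|_1\le B\big(\|u-s\|_1+\|v-s\|_1\big)\le8B^2\Delta .\qedhere
\]
\end{proof}

\begin{rem}
A strong convexity argument corresponds to the multiplier $\sigma(r)=r$ in Step~1. The right-hand side then involves $u$ and $v$ separately, while the left-hand side controls only $u-v$. This mismatch is what calls for an estimate of the translation, and a bounded multiplier removes it.
\end{rem}

\section{Sample complexity}\label{sec:sample}

Proposition~\ref{prop:stability} reduces the statistical question to the residuals of a few deterministic kernels. These are small in mean, and each observation has little influence on them.

\begin{thm}[Sample complexity of the plan]\label{thm:main}
Let Assumptions~\ref{ass:compact} and~\ref{ass:domain} hold. Let $(z_i,w_i)_{i=1}^n$ be i.i.d.\ pairs whose law $\xi$ is any coupling of $\alpha/m_\alpha$ and $\beta/m_\beta$, and let $\pi^n$ solve \eqref{eq:primal} for
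\[
\alpha^n:=\frac{m_\alpha}{n}\sum_{i=1}^n\delta_{z_i},\qquad
\beta^n:=\frac{m_\beta}{n}\sum_{i=1}^n\delta_{w_i}.
\]
For every $n\ge1$, $t>0$ and $h\in C(\Xx\times\Yy)$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
|\langle h,\pi^\star-\pi^n\rangle|
\le63\,\kappa^3m_\alpha m_\beta\,e^{12\|c\|_\infty/\eta}\,
\|h\|_{L^\infty(\alpha\otimes\beta)}\sqrt{\frac{1+t}{n}} .
\end{equation}
\end{thm}

\begin{proof}
Since $h$ is continuous and $\alpha\otimes\beta$ has full support, we may assume by scaling that $|h|\le1$ everywhere. Decompose
\[
\langle h,\pi^n-\pi^\star\rangle
=\langle h(p_n-p),\alpha^n\otimes\beta^n\rangle
+\langle hp,\alpha^n\otimes(\beta^n-\beta)\rangle
+\langle hp,(\alpha^n-\alpha)\otimes\beta\rangle .
\]
In absolute value, the three terms are at most $\|p_n-p\|_1$, $\Delta_1(hp)$ and $\Delta_2(\bar k)$, where the kernel $\bar k(x,y):=m_\beta^{-1}\int(hp)(x,\cdot)\,d\beta$ is constant in $y$. By Proposition~\ref{prop:stability},
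\[
|\langle h,\pi^n-\pi^\star\rangle|\le
F:=8B^2\Delta_1(p)+8B^2\Delta_2(p)+\Delta_1(hp)+\Delta_2(\bar k).
\]
The kernels $p$, $hp$ and $\bar k$ are deterministic and bounded by $B$, and the four coefficients sum to at most $18B^2$. Put $A:=18mB^3$. By Lemma~\ref{lem:residual}, $\EE F\le2A/\sqrt n$, and replacing one pair $(z_j,w_j)$ changes $F$ by at most $4A/n$. McDiarmid's inequality (Proposition~\ref{prop:mcd}) shows that, with probability at least $1-e^{-t}$,
\[
F\le A\,\frac{2+\sqrt{8t}}{\sqrt n}\le\sqrt{12}\,A\sqrt{\frac{1+t}{n}} .
\]
Since $18\sqrt{12}<63$, this proves \eqref{eq:main}.
\end{proof}

\begin{rem}[Recovering Theorem~3 of \cite{APP}]
Under the additional Assumption~A3 of \cite{APP}, that theorem bounds the same error by
\[
C_1\,e^{C_2(M+\|c\|_\infty)/\eta}\,\|h\|_{L^\infty(\alpha\otimes\beta)}
\sqrt{\frac{m_\alpha m_\beta(\log n+t)}{n}},
\]
where $M>0$ bounds the potentials, and removes the logarithm when $\xi$ is a product measure. We have $1+t\le2(\log n+t)$ whenever $n\ge2$ or $t\ge1$. So \eqref{eq:main} gives this bound with $C_1=90\,\kappa^3\sqrt{m_\alpha m_\beta}$ and $C_2=12$, whatever the value of $M$. Moreover, for every $\xi$, the term $\log n$ can be replaced by $1$, and it can be deleted if $t\ge1$.

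When $\log n$ is deleted or $n=1$, the statement in \cite{APP} has to be read in this way, because no bound proportional to $\sqrt t$ holds as $t\to0$. Indeed, take $\alpha=\beta$ uniform on $\{-1,1\}$, $c=0$, $\KL$ penalties and $h(x,y)=x$. Then $\pi^\star=\alpha\otimes\beta$ and $\pi^n=\alpha^n\otimes\beta^n$, so for odd $n$ the error is always at least $1/n$.
\end{rem}

\section{Conclusion}

The parametric rate for unbalanced entropic plans follows from a two-sided bound on the density and the monotonicity of the optimality conditions. The estimate is uniform over the divergences. In particular, it covers total variation and range penalties, whose conjugates are piecewise affine on their domains. The argument concerns the plan only: it gives no rate for the individual potentials, which need not be unique in this generality. As in \cite{APP,RS}, the constant is exponential in $1/\eta$.

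\appendix

\section{Concentration bounds}\label{app:conc}

\begin{prop}[McDiarmid's inequality \cite{mcdiarmid}]\label{prop:mcd}
Let $F$ be a measurable real function of $n$ independent random variables that changes by at most $\delta$ when any one of them is replaced. For every $t>0$, we have $F\le\EE F+\delta\sqrt{nt/2}$ with probability at least $1-e^{-t}$.
\end{prop}

\begin{lemma}[Mean and increments of a residual]\label{lem:residual}
In the setting of Theorem~\ref{thm:main}, let $k$ be a deterministic continuous kernel with $|k|\le B$, and let $\ell\in\{1,2\}$. Then $\EE\Delta_\ell(k)\le2mB/\sqrt n$, and replacing one pair $(z_j,w_j)$ changes $\Delta_\ell(k)$ by at most $4mB/n$.
\end{lemma}

\begin{proof}
By symmetry and scaling, take $\ell=1$ and $m_\alpha=m_\beta=B=1$. Then
\[
\Delta_1(k)=\frac1n\sum_{i=1}^n|S_i|,\qquad
S_i:=\frac1n\sum_{j=1}^n\Big(k(z_i,w_j)-\int k(z_i,\cdot)\,d\beta\Big).
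\]
Given $(z_i,w_i)$, the summands of $S_i$ with $j\ne i$ are independent and centered, with variance at most $1$. The summand $j=i$ is then a constant of modulus at most $2$. Thus $\EE S_i^2\le(n-1+4)/n^2\le4/n$, which gives the first claim.

Replacing $(z_j,w_j)$ moves each $S_i$ with $i\ne j$ by at most $2/n$, and moves $|S_j|\in[0,2]$ by at most $2$. The average of the $|S_i|$ therefore moves by at most $4/n$.
\end{proof}

\section{Optimality conditions}\label{app:dual}

We prove Proposition~\ref{prop:kkt} by the direct method. The partial minimization in Step~1 is the Sinkhorn update of \cite{chizat,sejourne}. The use of the Fenchel--Young inequality in Step~2 follows \cite[Theorem~2]{APP}, but no explicit constant is needed here.

\begin{proof}[Proof of Proposition~\ref{prop:kkt}]
On $C(\Xx)\times C(\Yy)$, consider the dual objective
\[
\Kk(f,g):=\langle\varphi_1^*(-f),\alpha\rangle+\langle\varphi_2^*(-g),\beta\rangle
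+\eta\big\langle e^{(f\oplus g-c)/\eta},\alpha\otimes\beta\big\rangle .
\]
The conjugates satisfy $\varphi_i^*(0)=0$ and $\varphi_i^*(s)\ge s$. Hence $\Kk>-\infty$, $\Kk(0,0)<\infty$, and by Fatou's lemma $\Kk$ is lower semicontinuous under uniform convergence.

\medskip
\noindent\textbf{Step 1: Minimizing in one potential.}
Fix $g$. For each $x$, the function
\[
s\longmapsto\varphi_1^*(-s)+\eta\int e^{(s+g(y)-c(x,y))/\eta}\,d\beta(y)
\]
is lower semicontinuous, strictly convex and coercive, so it has a unique minimizer $\tilde f(x)$. Its first-order condition is $a(x)\in\partial\varphi_1^*(-\tilde f(x))$, with $a$ computed from $(\tilde f,g)$ by \eqref{eq:pab}. This is the first inclusion in \eqref{eq:kkt}. The derivation of \eqref{eq:osc} used only that inclusion, so $\tilde f$ is $L$-Lipschitz. By construction $\Kk(\tilde f,g)\le\Kk(f,g)$ for all $f$. The same applies to the second potential. Thus $\Kk$ has a minimizing sequence of $L$-Lipschitz pairs, along which it is bounded above.

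\medskip
\noindent\textbf{Step 2: Existence of a minimizer.}
Let $\bar f,\bar g$ be the means of $f,g$ under $\alpha/m_\alpha$ and $\beta/m_\beta$. For $r_1\in I_1$ and $r_2\in I_2$, the Fenchel--Young and Jensen inequalities give
\[
\Kk(f,g)\ge-r_1\bar f-r_2\bar g+\eta m\,e^{(\bar f+\bar g-\|c\|_\infty)/\eta}
-m_\alpha\varphi_1\Big(\frac{r_1}{m_\alpha}\Big)-m_\beta\varphi_2\Big(\frac{r_2}{m_\beta}\Big).
\]
By Assumption~\ref{ass:domain}, the intervals $I_1$ and $I_2$ meet. They share a positive number $r$, since if both contain $0$, both contain $\min(m_\alpha,m_\beta)$. Taking $r_1=r_2=r$ shows that $\bar f+\bar g$ is bounded along the sequence. In the unbalanced case, a choice with $r_1<r_2$ then bounds $\bar f$ above, and a choice with $r_1>r_2$ bounds it below. In the balanced case, $\Kk(f+\lambda,g-\lambda)=\Kk(f,g)$ and we may take $\bar f=0$.

The Arzel\`a--Ascoli theorem now yields a minimizer $(f,g)$. By uniqueness in Step~1, $f=\tilde f$ holds $\alpha$-almost everywhere, and hence on the whole support by continuity. The same holds for $g$. This proves \eqref{eq:kkt}.

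\medskip
\noindent\textbf{Step 3: Identifying the plan.}
Let $q\ge0$ be integrable for $\alpha\otimes\beta$, with marginal densities $q_1,q_2$. Convexity of $H$, the identity $c+\eta\log p=f\oplus g$, and \eqref{eq:kkt} give
\begin{align*}
cq+\eta H(q)&\ge cp+\eta H(p)+(f\oplus g)(q-p),\\
\varphi_1(q_1)&\ge\varphi_1(a)-f\,(q_1-a),\\
\varphi_2(q_2)&\ge\varphi_2(b)-g\,(q_2-b).
\end{align*}
The last two inequalities also hold with $1$ in place of $q_1,q_2$, so $\varphi_1(a)$ and $\varphi_2(b)$ are bounded and $p$ has finite objective. Integrate the three lines against $\alpha\otimes\beta$, $\alpha$ and $\beta$ respectively, and add. The linear terms cancel, so $p\,(\alpha\otimes\beta)$ solves \eqref{eq:primal}. It is the only solution, because the first inequality is strict wherever $q\ne p$.
\end{proof}

\end{document}
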